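# The KL radius of DC regularized factorizations for noiseless low-rank matrix recovery: a sharp worst-case 1/7 power law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the neighborhood is on which the DC surrogate of the $\ell_{2,0}$-norm regularized factorization satisfies the KL inequality of exponent $1/2$. The true matrix has rank $r$, the factors have $\kappa\ge r$ columns, and the loss is noiseless least squares with weight $\nu$. The penalty parameter $\rho$ is large enough to saturate the true columns. Take the worst case over true matrices with given singular values and operators with $2r$-restricted isometry constant at most $\delta_0\in(0,1)$, in large enough dimensions. If $\kappa\delta_0<r$ or $\nu\le c\rho^8$, the radius is bounded below by a constant. If $\kappa\delta_0\ge r$ and $\nu\ge C\rho^8$, it has exact order $(\rho/\nu)^{1/7}$, and the obstruction is a spurious local minimizer. For fixed $\rho$, this improves the known order $\nu^{-1/2}$ to $\nu^{-1/7}$ and shows that no further improvement is possible. In two explicit ranges of dimensions, the same obstruction occurs, for suitable true matrices, with almost every operator that is injective on matrices of rank at most $r$.

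## 1 Introduction

Let $M\in\mathbb R^{m\times n}$, with $m\le n$, be an unknown matrix of rank $r\ge1$, observed through a sampling operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$. When only an upper estimate $\kappa$ of $r$ is at hand, one may look for factors $U\in\mathbb R^{m\times\kappa}$ and $V\in\mathbb R^{n\times\kappa}$ that minimize
$$F(U,V):=\frac\nu2\|\mathcal A(UV^{\mathbb T}-M)\|^2+\frac\mu4\|U^{\mathbb T}U-V^{\mathbb T}V\|_F^2,\qquad \nu,\mu>0.$$
Redundant columns raise the Kurdyka-Łojasiewicz (KL) exponent of factored least squares from $1/2$ to $3/4$; see [9]. Bi, Tao and Pan [2] therefore considered
$$\Psi(U,V):=F(U,V)+\tfrac12\big(\|U\|_{2,0}+\|V\|_{2,0}\big),$$
where $\|\cdot\|_{2,0}$ counts nonzero columns, together with its DC (difference of convex) surrogate
$$\Theta_\rho(U,V):=F(U,V)+\frac12\sum_{j=1}^\kappa\big[\theta(\rho\|U_j\|)+\theta(\rho\|V_j\|)\big].\tag{1}$$
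Here $\theta$ is a concave function such as the capped $\ell_1$ or SCAD function.

Suppose that the $2r$-restricted condition number of $\mathcal A^*\mathcal A$ is close to one and $\nu$ is large. It is proved in [2] that $\Psi$ and $\Theta_\rho$ have the same global minimizers once $\rho$ exceeds a threshold that stays bounded as $\nu\to\infty$. It is also proved that both have KL exponent $1/2$ there, for every $\kappa\ge r$.

The neighborhoods in these two KL results differ. Write $\sigma_i=\sigma_i(M)$. For $\Psi$ the radius is $\sqrt{\sigma_r}/4$, while for $\Theta_\rho$ it is
$$\min\Big\{\frac{\sqrt{\sigma_r}}4,\ \frac{\varpi}{\rho},\ \frac{c\rho}{4\sqrt\nu\|\mathcal A\|+16\mu\sigma_1}\Big\},\tag{2}$$
with constants $\varpi,c$ depending on $\theta$ [2, Theorems 4.1 and 4.2]. The radius governs how accurate a starting point must be for local convergence theory [1] to apply, and large $\nu$ is natural for noiseless data. So it matters whether the decay in (2) comes from the proof or from the model.

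Later work established exponent $1/2$, under suitable conditions, for the Frobenius norm and Schatten quasi-norm regularized factorizations [13, 6]. Column-sparse models have also been related to their relaxations through global minimizers and strong stationary points [10]. The negative result closest to ours is due to McRae and Zhang [11]. They showed that the over-parametrized factored LASSO can have spurious local minimizers even when the $2r$-restricted isometry constant is arbitrarily small. Their minimizers have recovery error at least $\|M\|_F$, so they do not restrict a local theory. We are not aware of a result that determines the radius for (1).

This paper determines its worst-case order in $\nu$ and $\rho$. We assume that the $2r$-restricted smallest eigenvalue is positive and that $\rho$ saturates the true columns, and we use the normalization of Section 2.

* The KL radius of $\Theta_\rho$ is at least $c\min\{1,(\rho/\nu)^{1/7}\}$. It is at least $c$ when $\nu\le c\rho^8$. The constant is independent of $\mu,\kappa,r$ and the dimensions, and the restricted condition number need not be close to one (Theorem 3.1).
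* Consider all operators with restricted isometry constant at most $\delta_0\in(0,1)$, with $m\ge r+\lceil r/\delta_0\rceil$. If $\kappa\delta_0<r$, the radius is bounded below uniformly in $\nu$. If $\kappa\delta_0\ge r$ and $\nu\ge C\rho^8$, some instance has a spurious local minimizer within $C(\rho/\nu)^{1/7}$ of the true factors (Theorem 4.1 and Corollary 4.1).
* In two explicit ranges of $(m,n,p,\kappa)$, almost every operator satisfying our assumptions has such minimizers for suitable $M$ (Corollary 4.2).

Thus an exact penalty parameter need not preserve the local landscape of $\Psi$. When $\kappa\delta_0\ge r$, keeping the worst-case radius bounded below as $\nu\to\infty$ requires $\rho$ of order at least $\nu^{1/8}$, and this order suffices.

The exponent has a simple explanation. Redundant columns of norm $\varepsilon$ cost about $\rho\varepsilon$ and allow a displacement of size $\varepsilon^2$ inside $\ker\mathcal A$. The segment leading back to $M$ leaves the low-rank variety by about $\varepsilon^4$, which creates a barrier of height $\nu\varepsilon^8$. The cost and the barrier balance when $\varepsilon^7\approx\rho/\nu$.

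## 2 Notation and preliminaries

For a matrix $X$, we write $\|X\|$ for its spectral norm, $X^\dagger$ for its pseudo-inverse and $X_j$ for its $j$-th column. The columns indexed by $J$ form $X_J$, and $\overline J$ is the complement of $J$. The orthogonal group is $\mathbb O^r$, and the $e_i$ are coordinate vectors. We stack the factors as $W=(U;V)$ and put
$$K:={\rm Diag}(I_m,-I_n),\qquad Y:=UV^{\mathbb T}-M,\qquad D:=W^{\mathbb T}KW=U^{\mathbb T}U-V^{\mathbb T}V.$$
The gradient of $\frac14\|D\|_F^2$ with respect to $W$ is $KWD$.

Let $\alpha$ and $\beta$ be the minimum and maximum of $\|\mathcal A(X)\|^2$ over matrices with $\|X\|_F=1$ and rank at most $2r$. The value of (1) is unchanged when $(W,M,\mathcal A,\nu,\mu,\rho)$ is replaced by
$$\big(W/\sqrt{\sigma_r},\ M/\sigma_r,\ \mathcal A/\sqrt\beta,\ \nu\beta\sigma_r^2,\ \mu\sigma_r^2,\ \rho\sqrt{\sigma_r}\big).$$
**We therefore normalize $\sigma_r=\beta=1$.** In the original units, the length $(\rho/\nu)^{1/7}$ reads $(\rho\sigma_r^2/(\nu\beta))^{1/7}$. The following assumption is in force throughout.

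**Assumption 2.1.** The function $\theta$ is concave and nondecreasing on $[0,\infty)$, with $\theta(0)=0$, $\theta(t)\le t$, and $\theta(t)=1$ for $t\ge t_0$. Moreover, $\alpha>0$ and $\rho\ge2t_0$.

Note that $t_0\ge1$. The functions used in [2] have the form $\theta(t)=\min_{0\le w\le1}\{\phi(w)+t(1-w)\}$, where $\phi$ is convex, $\min_{[0,1]}\phi=0$ and $\phi(1)=1$. All of them qualify, with $t_0=\phi'_-(1)$.

### 2.1 Generalized subdifferentials

We use the limiting subdifferential $\partial$ of [12, Definition 8.3]. It contains zero at every local minimizer. By [12, Exercise 8.8(c) and Proposition 10.5], $\partial\Theta_\rho$ equals $\nabla F$ plus the product of the subdifferentials of the column penalties.

**Lemma 2.1.** *Let $h(u)=\theta(\rho\|u\|)$ and suppose that $h(u)\le1/2$. Then $h(u)\ge\rho\|u\|/t_0$. Every $g\in\partial h(u)$ satisfies $\|g\|\le\rho$ and $\langle g,u\rangle\ge\rho\|u\|/(2t_0)$.*

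**Proof.** The function $\theta$ is 1-Lipschitz, which bounds $\|g\|$. Put $t=\rho\|u\|$, so that $t<t_0$. Concavity gives $\theta(t)\ge t/t_0$. If $u\neq0$, then $g=\rho s u/\|u\|$ with $s$ between the one-sided derivatives of $\theta$ at $t$. Both derivatives are at least $(1-\theta(t))/(t_0-t)\ge1/(2t_0)$. $\square$

### 2.2 Kurdyka-Łojasiewicz property and KL radius

The set of true factors is
$$\mathcal W^*:=\{W\mid UV^{\mathbb T}=M,\ D=0,\ \|U\|_{2,0}=\|V\|_{2,0}=r\}.$$
Take a thin SVD $M=P_1\Sigma Q_1^{\mathbb T}$ and put $W^\natural:=(P_1\Sigma^{1/2};Q_1\Sigma^{1/2})$. The next estimate is standard; see [7, 14].

**Lemma 2.2.** *If $W=(U;V)$ has $r$ columns, then*
$$\min_{R\in\mathbb O^r}\|W-W^\natural R\|_F\le\|D\|_F+2\|Y\|_F.$$

**Proof.** Let $Z=WW^{\mathbb T}-W^\natural W^{\natural\mathbb T}$. Since $W^{\natural\mathbb T}KW^\natural=0$, expanding $\|D\|_F^2={\rm tr}((KWW^{\mathbb T})^2)$ gives
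$$\|D\|_F^2=\|Z\|_F^2-4\|Y\|_F^2+2\|W^{\natural\mathbb T}KW\|_F^2.$$
By [14, Lemma 5.4], the square of the minimum is at most $\|Z\|_F^2/(2(\sqrt2-1)\sigma_r^2(W^\natural))$. Since $\sigma_r^2(W^\natural)=2$, the result follows. $\square$

Hence $\mathcal W^*$ consists of the matrices with $W_J=W^\natural R$ and $W_{\overline J}=0$, where $|J|=r$ and $R\in\mathbb O^r$.

Now let $W$ have $\kappa$ columns, and suppose that $\|W_J-W^\natural R\|_F\le1/4$ for some such $J$ and $R$. For $j\in J$ we have $\|U_j\|,\|V_j\|\ge3/4>t_0/\rho$. Therefore, in a neighborhood of $W$,
$$\Theta_\rho-r=\frac\nu2\|\mathcal A(Y)\|^2+\frac\mu4\|D\|_F^2+\frac12\sum_{j\in\overline J}\big[\theta(\rho\|U_j\|)+\theta(\rho\|V_j\|)\big].\tag{3}$$
In particular, $\Theta_\rho=r$ on $\mathcal W^*$. If also $\Theta_\rho(W)\le r+1/4$, then Lemma 2.1 applies to every column indexed by $\overline J$, and
$$\|W_{\overline J}\|_F\le S:=\sum_{j\in\overline J}(\|U_j\|+\|V_j\|)\le\frac{2t_0}\rho(\Theta_\rho(W)-r).\tag{4}$$

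**Definition 2.1.** The *KL radius* ${\rm rad}(\Theta_\rho)$ is the supremum of all $\varepsilon$ for which there is $\gamma>0$ such that
$${\rm dist}^2(0,\partial\Theta_\rho(W))\ge\gamma(\Theta_\rho(W)-r)$$
whenever ${\rm dist}(W,\mathcal W^*)<\varepsilon$ and $r<\Theta_\rho(W)\le r+1/4$.

The level used in [2] is $1/2$. Remark 3.1 shows that this difference does not affect the $1/7$ power law.

### 2.3 Restricted smallest and largest eigenvalues

Put $\delta:=(\beta-\alpha)/(\beta+\alpha)$, the $2r$-restricted isometry constant of the best rescaling of $\mathcal A$. Let $\alpha'$ be the minimum of $\|\mathcal A(X)\|^2$ over unit matrices of rank at most $\kappa+r$. It may be zero. The following lemma is a version of a comparison between isometry constants due to Cai and Zhang [4]. We include a proof because the exact constant is needed.

**Lemma 2.3.** *It holds that $\alpha'\ge\frac{\alpha+\beta}2(1-\kappa\delta/r)$.*

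**Proof.** Put $\ell=\kappa+r$, $s=2r$ and $q(X)=\beta\|X\|_F^2-\|\mathcal A(X)\|^2$. On matrices of rank at most $s$ we have $0\le q\le(\beta-\alpha)\|\cdot\|_F^2$.

Write a matrix $X$ of rank at most $\ell$ as the sum of its SVD terms $X^1,\dots,X^\ell$, allowing zero terms. Set $a=\sum_iq(X^i)$. Then $\ell a-q(X)=\sum_{i<j}q(X^i-X^j)\ge0$. Averaging the upper bound on $q$ over all sums of $s$ distinct terms gives
$$(\beta-\alpha)\|X\|_F^2\ge\frac{s-1}{\ell-1}q(X)+\frac{\ell-s}{\ell-1}a\ge\frac s\ell q(X).$$
So $\alpha'\ge\beta-(\beta-\alpha)\ell/s$, which is the claim. $\square$

## 3 KL property of exponent 1/2 of $\Theta_\rho$ on a larger neighborhood

We test subgradients against one direction that treats the three terms in (3) simultaneously.

### 3.1 A test direction

For $\Xi=(\Xi_U;\Xi_V)$, let $\mathcal T(\Xi):=\Xi_UV^{\mathbb T}+U\Xi_V^{\mathbb T}$ be the derivative of $UV^{\mathbb T}$ along $\Xi$. Observe that
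$$\mathcal T(KW\Gamma)=0\ \ \text{if }\Gamma=\Gamma^{\mathbb T},\qquad \mathcal T(W\Omega)=0\ \ \text{if }\Omega=-\Omega^{\mathbb T}.\tag{5}$$
The first lemma uses this freedom to cancel the effect of error terms on the balanced term. It is the reason why our radius does not depend on $\mu$.

**Lemma 3.1.** *Let $W\ne0$. For every square matrix $\Lambda$ of order $m+n$, there are a symmetric $\Gamma$ and a matrix $\Lambda'$ such that $\Lambda W-KW\Gamma=\Lambda'W$, $\|\Lambda'\|_F\le3\|\Lambda\|_F$, and $W^{\mathbb T}K\Lambda'W$ is skew-symmetric.*

**Proof.** Take a thin SVD $W=P\,{\rm Diag}(s)Q^{\mathbb T}$ with all $s_i>0$, and let $B=P^{\mathbb T}(K\Lambda+\Lambda^{\mathbb T}K)P$. Define
$$\Gamma=Q\Big[\frac{s_is_jB_{ij}}{s_i^2+s_j^2}\Big]Q^{\mathbb T},\qquad \Lambda'=\Lambda-KP\Big[\frac{s_i^2B_{ij}}{s_i^2+s_j^2}\Big]P^{\mathbb T}.$$
The identity follows by multiplication, and the norm bound follows from $\|B\|_F\le2\|\Lambda\|_F$. Finally,
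$$W^{\mathbb T}W\Gamma+\Gamma W^{\mathbb T}W=W^{\mathbb T}(K\Lambda+\Lambda^{\mathbb T}K)W,$$
which is the stated skew-symmetry. $\square$

**Lemma 3.2.** *Fix $\tau\in(0,1]$ and put $\lambda=\tau/(6\sigma_1)$. Let $\overline W\in\mathcal W^*$ have its nonzero columns indexed by $J$. If $\varepsilon:=\|W-\overline W\|_F$ is small enough in terms of $\tau$ and $\sigma_1$, then there is a direction $\Xi$ such that*

(i) $\mathcal T(\Xi)=2(Y+YM^\dagger Y)$;

(ii) $\langle KWD,\Xi\rangle\ge\lambda\|D\|_F^2$;

(iii) $\|\Xi_j-W_j\|\le\tau\|W_j\|$ *for all* $j\in\overline J$;

(iv) $\|\Xi\|_F\le C\varepsilon$, *where $C$ depends only on $\sigma_1$.*

**Proof.** In this proof, $O(\varepsilon)$ denotes a matrix of Frobenius norm at most $C(\sigma_1)\varepsilon$. We may assume $\varepsilon\le1/4$, so that $\|W\|^2\le3\sigma_1$. Put
$$\overline Z=\overline W\,\overline W^{\mathbb T},\qquad G=\overline Z^\dagger,\qquad \Pi=\overline ZG.$$
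Then $WW^{\mathbb T}-\overline Z$, $Y$ and $D$ are all $O(\varepsilon)$. The form of $W^\natural$ gives
$$\overline ZKG=0,\qquad \Pi+K\Pi K={\rm Diag}(MM^\dagger,M^\dagger M).$$

Start with
$$\Xi^0:=\big[I-\Pi-K\Pi K+{\rm Diag}(YM^\dagger,(M^\dagger Y)^{\mathbb T})\big]W.$$
Since $UV^{\mathbb T}=M+Y$, we have
$$\begin{aligned}\mathcal T(\Xi^0)&=(I-MM^\dagger+YM^\dagger)(M+Y)+(M+Y)(I-M^\dagger M+M^\dagger Y)\\&=2(Y+YM^\dagger Y).\end{aligned}$$
For the symmetric matrix $\Gamma_0=W^{\mathbb T}(GK+KG)W$, the identities above yield
$$KW\Gamma_0=(K\Pi K+O(\varepsilon))W,\qquad WW^{\mathbb T}GW=(\Pi+O(\varepsilon))W.\tag{6}$$
Hence $\Xi^0+KW\Gamma_0=W(I-W^{\mathbb T}GW)+\Lambda W$ with $\Lambda=O(\varepsilon)$. Let $\Lambda'=O(\varepsilon)$ be given by Lemma 3.1, and define
$$\Xi:=W(I-W^{\mathbb T}GW)+\Lambda'W+\lambda KWD+W\Omega,\qquad \Omega:=\overline W^\dagger W-(\overline W^\dagger W)^{\mathbb T}.$$
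The difference $\Xi-\Xi^0$ is a sum of directions of the form (5). This proves (i).

Since $D$ is symmetric, both $\Lambda'W$ and $W\Omega$ are orthogonal to $KWD$. Therefore
$$\langle KWD,\Xi\rangle={\rm tr}\big(D[I-W^{\mathbb T}GW+\lambda W^{\mathbb T}W]D\big).$$
The matrix $\overline W^{\mathbb T}G\overline W=\overline W^\dagger\overline W$ is the coordinate projector onto $J$, and $\overline W_J^{\mathbb T}\overline W_J\succeq2I$. So the bracket is at least $2\lambda I$ at $W=\overline W$, and at least $\lambda I$ for small $\varepsilon$. This proves (ii).

For $j\in\overline J$, the $j$-th row of $\overline W^\dagger$ vanishes. Thus
$$W\Omega e_j=W\overline W^\dagger W_j=(\Pi+O(\varepsilon))W_j.$$
Together with (6), this gives $\Xi_j=(I+O(\varepsilon)+\lambda KWW^{\mathbb T}K)W_j$. As $\lambda\|W\|^2\le\tau/2$, we obtain (iii).

Finally, $(I-\Pi)W=(I-\Pi)(W-\overline W)$ and $\Omega=O(\varepsilon)$. With (6), these give (iv). $\square$

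### 3.2 The KL inequality

**Theorem 3.1.** *Under Assumption 2.1 there is $c>0$, depending only on $t_0$, $\sigma_1$ and a positive lower bound for $\alpha$, with the following property. Let $W$ satisfy $\varepsilon:={\rm dist}(W,\mathcal W^*)\le c$ and $r<\Theta_\rho(W)\le r+1/4$. Suppose that at least one of the conditions*
$${\rm(a)}\ \ \nu\varepsilon^7\le c\rho,\qquad {\rm(b)}\ \ \nu(\Theta_\rho(W)-r)^7\le c\rho^8,\qquad {\rm(c)}\ \ \varepsilon\le c\sqrt{\alpha'}$$
*holds. Then*
$${\rm dist}^2(0,\partial\Theta_\rho(W))\ge c\min\{\nu,\mu,\rho^2\}\,(\Theta_\rho(W)-r).\tag{7}$$

**Proof.** Constants $c_i$ and $C$ below have the same dependence as $c$, which is chosen last. Let $\overline W$ be a nearest point of $\mathcal W^*$, with column support $J$. Then (3) and (4) hold. Take $\Xi$ from Lemma 3.2 with $\tau=1/(8t_0)$, and fix $\xi\in\partial\Theta_\rho(W)$.

By Lemma 2.1 and Lemma 3.2(iii), the penalty contributes at least $\rho S/(4t_0)-\rho\tau S$ to $\langle\xi,\Xi\rangle$. The matrix $YM^\dagger Y$ has rank at most $r$, so $\|\mathcal A(YM^\dagger Y)\|\le\|Y\|_F^2$. Using $2\langle a,a+b\rangle\ge\|a\|^2-\|b\|^2$ and Lemma 3.2(i)–(ii), we get
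$$\langle\xi,\Xi\rangle\ge\nu\|\mathcal A(Y)\|^2-\nu\|Y\|_F^4+\lambda\mu\|D\|_F^2+\frac{\rho S}{8t_0}.\tag{8}$$

Put $w=\|W_{\overline J}\|_F$, $E=U_{\overline J}V_{\overline J}^{\mathbb T}$ and $\Delta=U_JV_J^{\mathbb T}-M$, so that $Y=\Delta+E$. Summing over the rank-one terms of $E$ shows that $\|E\|_F$ and $\|\mathcal A(E)\|$ are at most $w^2/2$. Since $\Delta$ has rank at most $2r$,
$$\max\{\|\Delta\|_F,\|Y\|_F\}\le(\|\mathcal A(Y)\|+w^2)/\sqrt\alpha.\tag{9}$$

We claim that, for small enough $c$,
$$\nu\|Y\|_F^4\le\frac\nu2\|\mathcal A(Y)\|^2+\frac{\rho S}{16t_0}.\tag{10}$$
Recall that $\|Y\|_F\le C\varepsilon$. There are three cases.

**Case 1:** (c) holds. Then $\alpha'>0$, because $\varepsilon>0$. The rank of $Y$ is at most $\kappa+r$, so
$$\|Y\|_F^4\le C\varepsilon^2\|\mathcal A(Y)\|^2/\alpha'\le\tfrac12\|\mathcal A(Y)\|^2.$$

**Case 2:** $w^2\le\|\mathcal A(Y)\|$. By (9), $\|Y\|_F^4\le C\varepsilon^2\|\mathcal A(Y)\|^2\le\frac12\|\mathcal A(Y)\|^2$.

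**Case 3:** $w^2>\|\mathcal A(Y)\|$, and (a) or (b) holds. We have $\nu w^7\le(2t_0)^7c\rho$, by $w\le\varepsilon$ under (a) and by (4) under (b). Then (9) and $w\le S$ give
$$\nu\|Y\|_F^4\le16\nu w^8/\alpha^2\le Cc\rho S.$$

This proves (10). Combining it with (8), (3) and $\theta(t)\le t$ yields
$$\langle\xi,\Xi\rangle\ge c_1(\Theta_\rho(W)-r).\tag{11}$$

It remains to bound $\Xi$. By Lemma 2.2 and (9),
$$\varepsilon\le w+\|D\|_F+2\|\Delta\|_F\le C(w+\|D\|_F+\|\mathcal A(Y)\|).$$
By (4) we have $w\le t_0/(2\rho)$, and hence $w^2\le t_0^2(\Theta_\rho(W)-r)/\rho^2$. With (3) and Lemma 3.2(iv), it follows that
$$\|\Xi\|_F^2\le C(\Theta_\rho(W)-r)/\min\{\nu,\mu,\rho^2\}.$$
Now (7) follows from (11) and the Cauchy–Schwarz inequality. $\square$

**Remark 3.1.** (i) The theorem gives ${\rm rad}(\Theta_\rho)\ge\min\{c,(c\rho/\nu)^{1/7}\}$ and ${\rm rad}(\Theta_\rho)\ge c\sqrt{\alpha'}$. If $\nu\le c\rho^8$, then (b) is automatic and ${\rm rad}(\Theta_\rho)\ge c$.

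(ii) The level $1/4$ was used only to apply Lemma 2.1 and to obtain $w\le t_0/(2\rho)$. Both are automatic if $\varepsilon\le1/(2\rho)$. Take $c\le2^{-7}$. Then, for $\nu\ge\rho^8$, inequality (7) holds whenever $\varepsilon\le\min\{c,(c\rho/\nu)^{1/7}\}$, with no upper restriction on the function value.

## 4 Spurious local minimizers of $\Theta_\rho$ near the true factors

In this section we show that conditions (a) and (b) of Theorem 3.1 have the best possible order.

### 4.1 The construction

Let $2r<\ell\le m$. Partition $Z\in\mathbb R^{m\times n}$ into blocks $Z_{11},Z_{12},Z_{21},Z_{22}$, with $Z_{11}\in\mathbb R^{\ell\times\ell}$. Define the subspace
$$\mathcal L:=\{Z\mid Z_{22}=0,\ \ Z_{21}e_i=0\ \text{ and }\ e_{r+i}^{\mathbb T}Z_{12}=0\ \text{ for }i=1,\dots,r\}.$$
Its dimension is $d(\ell):=\ell^2+(\ell-r)(m+n-2\ell)$.

**Assumption 4.1.** There is $H\in\ker\mathcal A$ of rank $\ell$, with $2r<\ell\le\kappa+r$, that has a full SVD $H=P\,{\rm Diag}(h)Q^{\mathbb T}$ for which
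$$\ker\mathcal A\cap P\mathcal LQ^{\mathbb T}=\mathbb RH.\tag{12}$$

Condition (12) is automatic when the kernel is one-dimensional, and Section 4.3 treats generic operators. By orthogonal invariance and scaling of $H$, we may take $P=I$, $Q=I$ and $\|H\|_F=1$.

Fix $\sigma_1\ge\dots\ge\sigma_r=1$. In this subsection, constants may depend on $\mathcal A$, $H$, $t_0$ and the $\sigma_i$. They do not depend on $\nu,\rho,\mu$ or the small parameter $\eta>0$. Put $k=\ell-r$, so that $r<k\le\kappa$, and define
$$M_\eta:=\sum_{i=1}^re_i(b_ie_{r+i}-\eta h_ie_i)^{\mathbb T},\qquad b_i:=\sqrt{\sigma_i^2-\eta^2h_i^2}.$$
The nonzero singular values of $M_\eta$ are $\sigma_1,\dots,\sigma_r$.

Up to permutations and a zero block, $M_\eta+t\eta H$ is the direct sum of the scalars $t\eta h_j$ for $2r<j\le\ell$ and the $r$ blocks
$$\begin{pmatrix}(t-1)\eta h_i&b_i\\0&t\eta h_{r+i}\end{pmatrix}.$$
Each block has largest singular value $\sigma_i+O(\eta)$ and determinant $t(t-1)\eta^2h_ih_{r+i}$. Hence $M_\eta+\eta H$ has rank $k$. Moreover, for $|t-1|\le1/2$ and small $\eta$,
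$$\sigma_k(M_\eta+t\eta H)\ge c\eta,\qquad \sigma_{k+1}(M_\eta+t\eta H)\ge c|t-1|\eta^2.\tag{13}$$

**Lemma 4.1.** *Under Assumption 4.1 there are $c>0$ and $\zeta\in(0,1/2]$ such that the following holds for all small $\eta$. Suppose that*
$$X=M_\eta+\eta(tH+Z),\qquad |t-1|\le1/2,\quad \langle Z,H\rangle=0,\quad\|Z\|_F\le\zeta,\tag{14}$$
*and ${\rm rank}(X)\le k$. Then $\|\mathcal A(Z)\|\ge c\|Z\|_F$ and $\|Z\|_F\ge c|t-1|\eta$.*

**Proof.** The second inequality follows from (13) and the Eckart–Young theorem.

For the first, let $H'=tH+Z$. For small $\zeta$, its leading $\ell\times\ell$ block $B$ is invertible, and
$$B^{-1}={\rm Diag}(th_1,\dots,th_\ell)^{-1}+O(\zeta).$$
Thus ${\rm rank}(H')\ge\ell$. On the other hand, $\eta H'=X-M_\eta$. So the column space of $H'$ lies in the sum of those of $X$ and $M_\eta$, which has dimension at most $k+r=\ell$.

It follows that $H'$ has rank $\ell$ and that its column space contains that of $M_\eta$. The same holds for row spaces. In block form, these facts read
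$$Z_{22}=Z_{21}B^{-1}Z_{12},\qquad Z_{21}B^{-1}e_i=0,\qquad (b_ie_{r+i}-\eta h_ie_i)^{\mathbb T}B^{-1}Z_{12}=0$$
for $i=1,\dots,r$. Hence the orthogonal projection $Z'$ of $Z$ onto $\mathcal L$ satisfies $\|Z-Z'\|_F\le C(\zeta+\eta)\|Z\|_F$.

Since $H\in\mathcal L$, we have $Z'\perp H$. By (12), $\mathcal A$ is injective on $\mathcal L\cap H^\perp$. The first inequality follows when $\zeta$ and $\eta$ are small. $\square$

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 4.1 hold, and fix $\sigma_1\ge\dots\ge\sigma_r=1$. There is $C_1>0$, independent of $\nu,\rho,\mu$, with the following property. Whenever $\nu\ge C_1\rho^8$, there is a rank-$r$ matrix $M$ with these singular values such that, for every $\mu>0$, the function $\Theta_\rho$ has a local minimizer $W$ satisfying*
$${\rm rank}(UV^{\mathbb T})=\ell-r>r,\qquad {\rm dist}(W,\mathcal W^*)\le C_1(\rho/\nu)^{1/7},$$
$$0<\Theta_\rho(W)-r\le\min\{1/4,\ C_1(\rho^8/\nu)^{1/7}\}.$$
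*In particular, ${\rm rad}(\Theta_\rho)\le C_1(\rho/\nu)^{1/7}$.*

**Proof.** Take $M=M_\eta$ with
$$\sqrt\eta=(L\rho/\nu)^{1/7},\tag{15}$$
where the constant $L$ is fixed in Step 2. Then $\rho\sqrt\eta\le(L/C_1)^{1/7}$. By choosing $C_1$ large after $L$, we can make both $\rho\sqrt\eta$ and $\eta$ as small as needed. In Steps 1–3 the factors have exactly $k$ columns. Step 4 adds the remaining ones.

**Step 1: a compact region.** Let $J=\{1,\dots,r\}$ and $D_{JJ}=W_J^{\mathbb T}KW_J$. Let $\mathcal R$ be the closed set of all $W$ such that
$$\|W_{\overline J}\|_F\le1/4,\qquad \|D_{JJ}\|_F\le1/16,\qquad X=UV^{\mathbb T}\text{ satisfies (14)}.$$
On $\mathcal R$ we have $\|U_JV_J^{\mathbb T}-M\|_F\le2\eta+\frac12\|W_{\overline J}\|_F^2$. By Lemma 2.2,
$$\min_{R\in\mathbb O^r}\|W_J-W^\natural R\|_F\le\|D_{JJ}\|_F+4\eta+\|W_{\overline J}\|_F^2\le1/4.\tag{16}$$
So $\mathcal R$ is compact, (3) holds on it, and $\sigma_r(W_J)\ge1$ on it.

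The balanced SVD factorization of $M+\eta H$ belongs to $\mathcal R$. At that point $F=0$ and $\Theta_\rho-r\le C_0\rho\sqrt\eta$, where $C_0=\sum_{j=2r+1}^{\ell}\sqrt{h_j}$. Let $W$ minimize $\Theta_\rho$ over $\mathcal R$. Then
$$\Theta_\rho(W)-r\le C_0\rho\sqrt\eta\le1/4.\tag{17}$$
We show that none of the inequalities defining $\mathcal R$ is active at $W$.

**Step 2: the redundant columns and the product.** By (4) and (17),
$$\|W_{\overline J}\|_F\le2t_0C_0\sqrt\eta<1/4.\tag{18}$$
Next, $\mathcal A(Y)=\eta\mathcal A(Z)$. So (3), (15) and (17) give $\|\mathcal A(Z)\|^2\le2C_0\eta^2/L$. By Lemma 4.1,
$$\|Z\|_F\le C\eta/\sqrt L,\qquad |t-1|\le C/\sqrt L,$$
with $C$ independent of $L$. Fix $L$ so large that $\|Z\|_F\le\eta$ and $|t-1|\le1/4$. For $\eta<\zeta$, both inequalities in (14) are then strict. Also, (13) gives $\sigma_k(X)\ge c\eta-\eta^2>0$, so $X$ has rank $k$.

**Step 3: the balance of the leading columns.** Suppose that $D_{JJ}\ne0$. Keep $W_{\overline J}$ fixed and move $W_J$ along the curve
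$$s\mapsto\big(U_J\exp(-sD_{JJ});\ V_J\exp(sD_{JJ})\big),\qquad s\ge0.$$
The product $X$ is constant on this curve. The initial derivative of $\frac14\|D_{JJ}\|_F^2$ is $-\|W_JD_{JJ}\|_F^2<0$, so the curve stays in $\mathcal R$ for small $s$. Only the balanced term in (3) varies. Minimality therefore gives
$$\langle W_JD_{JJ}+W_{\overline J}W_{\overline J}^{\mathbb T}KW_J,\ W_JD_{JJ}\rangle\le0.$$
Together with (18), this implies
$$\|D_{JJ}\|_F\le\|W_JD_{JJ}\|_F\le\|W_{\overline J}\|_F^2\|W_J\|\le C\eta<1/16.\tag{19}$$
The bound is trivial if $D_{JJ}=0$.

The quantities $t$ and $Z$ depend continuously on $W$. Hence $W$ is an interior point of $\mathcal R$ and a local minimizer of $\Theta_\rho$. By (16), (18) and (19), ${\rm dist}(W,\mathcal W^*)\le C\sqrt\eta$. Since $k>r$, we have $W_{\overline J}\ne0$, and so $\Theta_\rho(W)>r$. The stated bounds follow from (15) and (17), after enlarging $C_1$.

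**Step 4: additional columns.** Append a small block $W'$ of $\kappa-k$ columns to a point $\widetilde W$ near $W$. The old matrix $D$ is a principal submatrix of the new one, so the balanced term does not decrease. By convexity, the loss decreases by at most $\frac\nu2\|\mathcal A(\widetilde Y)\|\,\|W'\|_F^2$. By Lemma 2.1, the penalty increases by at least $\rho\|W'\|_F/(2t_0)$. Thus, for small $W'$,
$$\Theta_\rho([\widetilde W\ \ W'])\ge\Theta_\rho([\widetilde W\ \ 0])\ge\Theta_\rho([W\ \ 0]).$$
So $[W\ \ 0]$ is a local minimizer with $\kappa$ columns. It is a critical point with value in $(r,r+1/4]$, which bounds the KL radius. $\square$

**Remark 4.1.** Once $M=M_\eta$ and $\rho$ are fixed, the proof uses only the inequality $\nu\ge L\rho\eta^{-7/2}$. A spurious local minimizer within $C\sqrt\eta$ of $\mathcal W^*$ therefore exists for all larger $\nu$ as well.

### 4.2 The worst-case KL radius

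The operator below is a rank-one perturbation of the identity, a device also used for the counterexamples in [11].

**Example 4.1.** Let $2r<\ell\le\min\{m,\kappa+r\}$ and $H=\ell^{-1/2}\sum_{i=1}^\ell e_ie_i^{\mathbb T}$. Put
$$\mathcal A(X)={\rm vec}(X-\langle X,H\rangle H).$$
This operator observes everything except the trace of the leading $\ell\times\ell$ block. Its kernel is $\mathbb RH$, so Assumption 4.1 holds. The maximum of $\langle X,H\rangle^2$ over unit matrices of rank at most $2r$ is $2r/\ell$. Hence
$$\beta=1,\qquad\alpha=1-\frac{2r}\ell,\qquad\delta=\frac r{\ell-r}.$$

**Corollary 4.1.** *Fix $\delta_0\in(0,1)$, integers $\kappa\ge r$ and $n\ge m\ge r+\lceil r/\delta_0\rceil$, and singular values $\sigma_1\ge\dots\ge\sigma_r=1$. Let ${\rm rad}^*$ be the infimum of ${\rm rad}(\Theta_\rho)$ over all normalized operators with $\delta\le\delta_0$ (and any $p$), and all rank-$r$ matrices $M$ with these singular values. There are $c,C>0$ such that, for all $\nu,\mu>0$ and $\rho\ge2t_0$:*

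(i) *if $\kappa\delta_0<r$ or $\nu\le c\rho^8$, then ${\rm rad}^*\ge c$;*

(ii) *if $\kappa\delta_0\ge r$ and $\nu\ge C\rho^8$, then*
$$c(\rho/\nu)^{1/7}\le{\rm rad}^*\le C(\rho/\nu)^{1/7}.$$

**Proof.** All these operators have $\alpha\ge(1-\delta_0)/(1+\delta_0)$. If $\kappa\delta_0<r$, Lemma 2.3 gives $\alpha'\ge\frac12(1-\kappa\delta_0/r)$. All the lower bounds now follow from Remark 3.1(i).

If $\kappa\delta_0\ge r$, take $\ell=r+\lceil r/\delta_0\rceil$ in Example 4.1. Then $2r<\ell\le\kappa+r$ and $\delta\le\delta_0$, so Theorem 4.1 gives the upper bound. $\square$

**Remark 4.2.** The example lies within the hypotheses of [2, Theorems 4.1 and 4.2]. Choose $\delta_0$ small enough for the condition number assumption there, and take $\kappa\ge r/\delta_0$. Fix $\mu$, and fix $\rho\ge 2t_0$ above the exact penalty threshold for all large $\nu$. As $\nu\to\infty$, the functions $\Psi$ and $\Theta_\rho$ have the same global minimizers, and $\Psi$ keeps the radius $1/4$. Yet $\Theta_\rho$ has spurious local minimizers whose distance to $\mathcal W^*$ and whose excess value are both $O(\nu^{-1/7})$.

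### 4.3 Generic sampling operators

The obstruction is not confined to structured operators. Below, "almost every" refers to Lebesgue measure on operators before normalization. Assumption 4.1 is invariant under scaling.

**Proposition 4.1.** *Let $2r<\ell\le\min\{m,\kappa+r\}$ and $d(\ell)\le p+1$. Among operators with $\alpha>0$ whose kernel contains a nonzero matrix of rank at most $\ell$, almost every one satisfies Assumption 4.1, possibly with a smaller $\ell$.*

**Proof.** A nonzero kernel element has rank greater than $2r$, and $d(\cdot)$ is increasing on $\{2r+1,\dots,m\}$. So it suffices to treat operators whose kernel contains a matrix of rank exactly $\ell$.

The set
$$\mathcal I=\{(\mathcal A,H)\mid{\rm rank}(H)=\ell,\ \mathcal A(H)=0\}$$
is a smooth semialgebraic vector bundle over the manifold of rank-$\ell$ matrices. Let $\mathcal B\subset\mathcal I$ be the semialgebraic set on which (12) fails for every SVD of $H$.

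Fix $H$ and one of its SVDs. The space $P\mathcal LQ^{\mathbb T}\cap H^\perp$ has dimension $d(\ell)-1\le p$. Among operators that vanish at $H$, those that are not injective on this space form a proper algebraic subset. Hence $\dim\mathcal B<\dim\mathcal I$.

Put $N=\dim\mathcal I-pmn$. By Sard's theorem, the fiber of $\mathcal I$ over almost every $\mathcal A$ is empty or a manifold of dimension $N$. By semialgebraic triviality [3, Section 9.3], the fiber of $\mathcal B$ over almost every $\mathcal A$ is empty or has dimension at most $\dim\mathcal B-pmn<N$. So almost every nonempty fiber of $\mathcal I$ contains a point outside $\mathcal B$. $\square$

**Corollary 4.2.** *Suppose that $2r<\ell\le\min\{m,\kappa+r\}$ and that one of the following holds:*

(i) *$\ell=\lfloor p/n\rfloor+1$ and $\ell m\le(r-1)n$;*

(ii) *$m+n-\ell$ is a power of two and $d(\ell)-1\le p<\ell(m+n-\ell)$.*

*Then almost every operator with $\alpha>0$ satisfies Assumption 4.1, possibly with a smaller $\ell$. Hence Theorem 4.1 applies to it.*

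**Proof.** In case (i), $p<\ell n$, so the kernel contains a nonzero matrix supported on $\ell$ rows. Also,
$$d(\ell)=(\ell-r)n+\ell m-rm-\ell(\ell-2r)\le(\ell-1)n\le p.$$
So Proposition 4.1 applies.

In case (ii) we use a parity argument, as in [15]. The complex projective variety of matrices of rank at most $\ell$ has dimension $\ell(m+n-\ell)-1$. By [8, Example 19.10], its degree is
$$\prod_{i=1}^{m-\ell}\prod_{j=1}^{n-\ell}\frac{\ell+i+j-1}{i+j-1}=\prod_{i=1}^{m-\ell}\prod_{j=1}^{n-\ell}\frac{(m+n-\ell)-(i+j-1)}{i+j-1}.$$
The second form comes from reversing both indices in the numerators. In each of its factors, numerator and denominator have the same 2-adic valuation. So the degree is odd.

Non-real intersection points come in conjugate pairs. Hence a generic real linear space of complementary dimension meets the variety in a real point, and by compactness every such space does. Since $p<\ell(m+n-\ell)$, the kernel contains a nonzero real matrix of rank at most $\ell$. Proposition 4.1 applies again. $\square$

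An operator with independent standard Gaussian entries has $\delta\le\delta_0$ with high probability once $p\ge C(\delta_0)rn$ [5]. If the dimensions also satisfy Corollary 4.2, such an operator is therefore well conditioned and satisfies Assumption 4.1, with high probability. Case (i) covers wide matrices, and case (ii) includes square ones. The true matrix in Theorem 4.1 is chosen after the operator.

## 5 Conclusions

For noiseless least squares under Assumption 2.1, we have found the worst-case order of the KL radius of the DC regularized factorization in large enough dimensions. The radius is bounded below when $\kappa\delta_0<r$ or $\nu\le c\rho^8$. It has order $(\rho/\nu)^{1/7}$ when $\kappa\delta_0\ge r$ and $\nu\ge C\rho^8$. The $\ell_{2,0}$-norm model and its exact DC surrogate can thus have very different landscapes close to their common solutions.

Our sharpness statements concern the orders in $\nu$ and $\rho$ and the threshold in $\kappa$. We have not optimized the dependence of the constants on $r$, $\delta_0$ or $\sigma_1/\sigma_r$. For $\kappa\delta_0\ge r$ and $c\rho^8<\nu<C\rho^8$, we have only the lower bound. It also remains open how close spurious minimizers come when the true matrix is fixed before a random operator is drawn.

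## References

[1] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-Łojasiewicz inequality, *Math. Oper. Res.* 35 (2010).

[2] S. Bi, T. Tao and S. Pan, KL property of exponent 1/2 of $\ell_{2,0}$-norm and DC regularized factorizations for low-rank matrix recovery, arXiv:1908.09078.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] T. T. Cai and A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, *Appl. Comput. Harmon. Anal.* 35 (2013).

[5] E. J. Candès and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, *IEEE Trans. Inform. Theory* 57 (2011).

[6] Y. Chen, D. Sun and L. Zhang, Error bound and convergence guaranteed inexact PALM algorithm for low-rank matrix optimization with factorized Schatten-$q$ quasi-norm regularization, arXiv:2606.29973.

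[7] R. Ge, C. Jin and Y. Zheng, No spurious local minima in nonconvex low rank problems: a unified geometric analysis, ICML, 2017.

[8] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.

[9] C. Josz and W. Ouyang, Computing Kurdyka-Łojasiewicz exponents via composition and symmetry, arXiv:2602.22553.

[10] W. Li, W. Bian and K.-C. Toh, On solving a rank regularized minimization problem via equivalent factorized column-sparse regularized models, arXiv:2308.16690.

[11] A. D. McRae and R. Y. Zhang, Sharp recovery and landscape guarantees for the nonconvex matrix LASSO, arXiv:2604.19381.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[13] T. Tao, S. Pan and S. Bi, Error bound of critical points and KL property of exponent 1/2 for squared F-norm regularized factorization, *J. Global Optim.* 81 (2021).

[14] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, Low-rank solutions of linear matrix equations via Procrustes flow, ICML, 2016.

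[15] Z. Xu, The minimal measurement number for low-rank matrix recovery, *Appl. Comput. Harmon. Anal.* 44 (2018).
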